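# A SHORT CONVERGENCE PROOF FOR A DESCENT PRP CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nosratipour and Amini showed that the Polak–Ribière–Polyak (PRP) method, with an Armijo-type line search whose initial steplength depends on a Lipschitz constant of the gradient, drives the gradient to zero on nonconvex functions. We prove their theorem by two short estimates and a telescoping sum. The objective is assumed to be continuously differentiable and bounded below, and the Lipschitz condition is needed only on the initial level set. A single minimization in one variable shows both that the line search terminates and that its step is long enough. The proof also gives an explicit $O(\epsilon^{-2})$ iteration bound.

**Keywords:** Unconstrained optimization, PRP method, Armijo-type line search, global convergence.

**AMS Subject Classification:** 90C30, 65K05

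## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable. To minimize $f$, the PRP conjugate gradient method [7, 8] forms the iterates

$$x_{k+1}=x_k+\alpha_kd_k \tag{1}$$

from steplengths $\alpha_k>0$ and the directions

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\qquad \beta_k=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}\quad(k\ge1), \tag{2}$$

where $g_k=\nabla f(x_k)$.

Powell [10] showed that on a nonconvex function this method can stay away from stationary points even with exact line searches. One remedy, analyzed by Gilbert and Nocedal [3], replaces $\beta_k$ by $\max\{\beta_k,0\}$. Another keeps (2) and changes the line search. Grippo and Lucidi [4] and Dai [2] did this by testing the next direction at each trial point. Other line searches for the unmodified method are due to Shi and Shen [11], Yu, Guan and Wei [12], and Zhou [14].

Nosratipour and Amini [6] choose the first trial step so that no test on the next direction is needed. Their main result [6, Theorem 3.1] is that $\|g_k\|\to0$ under assumptions (H1) and (H2) below. Its proof rests on four lemmas: sufficient descent, by induction; an upper bound for $\|d_k\|$; termination of the line search, by Taylor expansion; and $\inf_k\alpha_k>0$, by contradiction along a subsequence. A lower bound for $\|d_k\|$ then finishes the argument.

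The purpose of this paper is to prove the same theorem with less. The main step is to minimize the function that defines the acceptance test over the interval ending at a rejected step. The minimizer automatically gives a point of the level set, where the Lipschitz condition is available, and the sign of the derivative there is the whole analysis of the line search.

The ingredients have precedents. The idea that short steps keep the PRP direction under control is that of [4]. The estimate in Lemma 2.1 is made in [6], once for each of the first two lemmas there; we apply it once, to the vector $d_k+g_k$. The resulting inequality is Polyak's relative error condition [9, §4.2.3]. Khanh, Mordukhovich and Tran [5, Theorem 3.2 and Remark 3.3] prove convergence under that condition for nonconvex functions, but with a fixed step, a globally Lipschitz gradient and relative error below $1/3$, so their theorem does not cover the present method. Lower bounds for $\alpha_k$ by a multiple of $\|g_k\|^2/\|d_k\|^2$ are standard; see, for example, [13]. Working only on the level set goes back to Armijo [1], and the minimization device is the one in the usual proof of Rolle's theorem. Our contribution is the shorter argument, which uses no result from these works.

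In §2 we state the algorithm and prove the two estimates. The theorem follows in §3. In §4, which the proof does not use, we compare it with the earlier argument and treat the variants proposed in [6].

**Notation.** We write $g(x)=\nabla f(x)$ and $f_k=f(x_k)$. The norm is Euclidean, and $\Omega=\{x: f(x)\le f_0\}$ is the initial level set.

## 2. The algorithm

The assumptions of [6] are as follows.

**(H1)** $f$ is continuously differentiable, and $f_*=\inf_\Omega f>-\infty$.

**(H2)** There is $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y$ in an open convex set $S\supseteq\Omega$.

We use (H2) only for $x,y\in\Omega$, so the set $S$ plays no role.

**Algorithm 1** ([6]). Choose $x_0\in\mathbb R^n$, $c,\rho\in(0,1)$ and $\delta>0$. For $k=0,1,\dots$:

1. Stop if $g_k=0$. Otherwise compute $d_k$ from (2) and put
$$s_k=\frac{1-c}{L}\,\frac{\|g_k\|^2}{\|d_k\|^2}.$$
2. Let $\alpha_k$ be the first number $\alpha$ among $s_k,\rho s_k,\rho^2s_k,\dots$ that satisfies
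$$f(x_k+\alpha d_k)\le f_k-\delta\alpha^2\|d_k\|^2. \tag{3}$$
3. Define $x_{k+1}$ by (1).

The analysis in [6] takes $\delta\in(0,1)$, while the pseudocode there prints the test with $\delta=1$. Both readings are covered here. A positive stopping tolerance only truncates the sequence.

By (3), every iterate lies in $\Omega$. In the two lemmas, $k$ is any iteration that the algorithm reaches with $g_k\ne0$.

**Lemma 2.1.** *Under (H2), $\|d_k+g_k\|\le(1-c)\|g_k\|$. In particular,*

$$g_k^Td_k\le-c\|g_k\|^2\qquad\text{and}\qquad 0<\|d_k\|\le2\|g_k\|. \tag{4}$$

*Proof.* We have $d_0+g_0=0$. For $k\ge1$, (H2) and $\alpha_{k-1}\le s_{k-1}$ give

$$\|d_k+g_k\|=|\beta_k|\,\|d_{k-1}\|\le\|g_k\|\,\frac{L\alpha_{k-1}\|d_{k-1}\|^2}{\|g_{k-1}\|^2}\le(1-c)\|g_k\|.$$

The Cauchy–Schwarz and triangle inequalities now give (4). □

**Lemma 2.2.** *Under (H2), every $\alpha>0$ that violates (3) satisfies*

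$$\alpha>\frac{c}{L+2\delta}\,\frac{\|g_k\|^2}{\|d_k\|^2}.$$

*Proof.* Let $t$ minimize $\varphi(u)=f(x_k+ud_k)+\delta u^2\|d_k\|^2$ over $0\le u\le\alpha$. Then

$$\varphi(t)\le\varphi(0)<\varphi(\alpha).$$

The first inequality puts $x_k+td_k$ in $\Omega$. The second shows that $t<\alpha$, so $\varphi'(t)\ge0$ by minimality. Hence, by (H2) and (4),

$$0\le\varphi'(t)=g(x_k+td_k)^Td_k+2\delta t\|d_k\|^2\le-c\|g_k\|^2+(L+2\delta)\,t\,\|d_k\|^2.$$

Since $\alpha>t$, the claim follows. □

## 3. Convergence analysis

Put

$$m=\min\Big\{\frac{1-c}{L},\ \frac{\rho c}{L+2\delta}\Big\}.$$

**Theorem 3.1.** *Under (H1) and (H2), every line search in Algorithm 1 terminates, and*

$$\sum_k\|g_k\|^2\le\frac{4(f_0-f_*)}{\delta m^2}. \tag{5}$$

*Thus the algorithm either stops at a stationary point or generates an infinite sequence with $\lim_{k\to\infty}\|g_k\|=0$.*

*Proof.* The trial steps $\rho^js_k$ tend to zero, so by Lemma 2.2 one of them is accepted. Either $\alpha_k=s_k$ or $\alpha_k/\rho$ violates (3), and in both cases $\alpha_k\ge m\|g_k\|^2/\|d_k\|^2$. By (3) and (4),

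$$f_k-f_{k+1}\ge\delta\alpha_k^2\|d_k\|^2\ge\delta m^2\,\frac{\|g_k\|^4}{\|d_k\|^2}\ge\frac{\delta m^2}{4}\,\|g_k\|^2.$$

Summing over $k$ gives (5). □

By (5), at most $4(f_0-f_*)/(\delta m^2\epsilon^2)$ iterates have $\|g_k\|\ge\epsilon$, for any $\epsilon>0$.

## 4. Discussion

**What has been removed.** Lemma 2.1 replaces [6, Lemmas 2.1 and 2.2], and Lemma 2.2 replaces [6, Lemmas 2.3 and 3.1]. There is no Taylor expansion, subsequence or argument by contradiction. We also need no uniform lower bound for $s_k$, $\alpha_k$ or $\|d_k\|/\|g_k\|$, whereas [6] uses all three. They are unnecessary because the initial step and the rejection threshold are multiples of the same ratio $\|g_k\|^2/\|d_k\|^2$.

The textbook analysis of backtracking would use the mean value theorem, or the quadratic upper bound for $f$, along the segment from $x_k$ to a rejected trial point. Under (H2) this needs a further argument, because the segment can leave $S$. The proof of [6, Lemma 3.1] applies (H2) at such a mean value point without checking that it lies in $S$. That omission is harmless if $S=\mathbb R^n$ or $\Omega$ is bounded, but neither is assumed. In Lemma 2.2 the question does not arise.

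**Example 4.1.** Let $n=1$, and let $f$ be an antiderivative of

$$g(x)=|\max\{x,-0.9\}|-1.9.$$

Take $x_0=-0.9$, $L=1$, $c=\rho=0.1$ and $\delta=0.25$. Then $\Omega=[-0.9,\,1.9+\sqrt{6.22}\,]$, so $S=(-1,5)$ is admissible. Algorithm 1 gives $x_1=0$, $x_2=0.9$ and $d_2=0.1$. It then rejects the trial point $9.9$ and accepts $1.8$. The only mean value point of $f$ on $[0.9,\,9.9]$ is $5.4$, which is outside $S$.

**Other acceptance tests.** For $\delta,\gamma\in(0,1)$, it is stated in [6, §4] that (3) may be replaced by either of

$$f(x_k+\alpha d_k)\le f_k+\delta\alpha g_k^Td_k, \tag{6}$$

$$f(x_k+\alpha d_k)\le f_k+\max\{\delta\alpha g_k^Td_k,\ -\gamma\alpha^2\|d_k\|^2\}. \tag{7}$$

The same proof covers both. Lemma 2.1 is unchanged, and by (4) the iterates remain in $\Omega$. A step rejected by either test violates (6). Repeating Lemma 2.2 with $\varphi(u)=f(x_k+ud_k)-\delta ug_k^Td_k$ gives $t<\alpha$ with

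$$0\le-(1-\delta)c\|g_k\|^2+Lt\|d_k\|^2.$$

So the search terminates with $\alpha_k\ge m'\|g_k\|^2/\|d_k\|^2$, where $m'=\min\{1-c,\ \rho(1-\delta)c\}/L$. Then

$$f_k-f_{k+1}\ge\tfrac14\min\{\delta cm',\ \gamma m'^2\}\,\|g_k\|^2,$$

and summation finishes the proof.

**Another initial steplength.** The choice

$$s_k=\frac{1-c}{L}\,\frac{|g_k^Td_k|}{\|d_k\|^2} \tag{8}$$

is also proposed in [6, §4]. Our argument covers it when $c>1/2$, which includes the value $c=0.51$ used in the experiments there. Put $c'=2-1/c\in(0,1)$. If $\|d_k+g_k\|\le(1-c')\|g_k\|$, then $c'\|g_k\|^2\le|g_k^Td_k|\le\|g_k\|^2/c$, and so

$$\frac{(1-c)c'}{L}\,\frac{\|g_k\|^2}{\|d_k\|^2}\le s_k\le\frac{1-c'}{L}\,\frac{\|g_k\|^2}{\|d_k\|^2}.$$

By induction, the upper bound yields both lemmas with $c'$ in place of $c$. The lower bound then yields Theorem 3.1 with $m=c'\min\{(1-c)/L,\ \rho/(L+2\delta)\}$.

Some restriction on $c$ is needed for this variant, although none is stated in [6]. With (8), the data of Example 4.1 give $x_1=0$, $x_2=1.71$, $g_2=-0.19$ and $d_2=-0.1349$. Every positive step along $d_2$ increases $f$, so the line search does not terminate.

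## 5. Conclusion

Under (H1) and (H2), the convergence theorem of [6] follows from two facts. The initial steplength keeps $d_k$ within $(1-c)\|g_k\|$ of $-g_k$, and only steps longer than a fixed multiple of $\|g_k\|^2/\|d_k\|^2$ can be rejected. Both facts use the Lipschitz condition only on the level set. As in [6], the theorem concerns a true Lipschitz constant $L$; we make no claim about the running estimate of $L$ used in the numerical experiments there.
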